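\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}

\title{Steering the Cuts:\\ The Competitive Ratio of Divide-and-Conquer Model Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction services that return counterfactual explanations expose their models to extraction. For tree-based models with $n$ split levels on $m$ features, the Tree Reconstruction Attack (TRA) of Khouna, Ferry and Vidal has a competitive ratio of order $n^{m-1}$, and its authors state that no divide-and-conquer attack does better. We show that this barrier fails for nearest counterfactuals as soon as $m\ge3$, and we locate the true one. Changing only where TRA queries and which region it visits next, we extract every tree with $L$ leaves in $\tilde O(m^3L^2)$ queries. The quadratic dependence on $L$ is unavoidable for such attacks. For fixed $m$, their optimal ratio is $\tilde\Theta(n^{\lfloor m/2\rfloor})$ against an offline attacker that spends one query per leaf. If the offline attacker may query overlapping boxes, the optimal exponent is within $1$ of $m-\sqrt m$, with equality when $m$ is a square. The same bounds hold for locally optimal counterfactuals that are nearest up to any known factor. Local optimality alone does not suffice.
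\end{abstract}

\section{Introduction}

A service that deploys a classifier behind an API may attach a counterfactual explanation to each prediction, that is, a nearby input that receives another label. Every such explanation points at a decision boundary, and several attacks use this information to copy the model~\citep{aivodji,wang,dissanayake}.

Khouna, Ferry and Vidal~\citep{khouna} gave an exact attack of this kind for decision trees and their ensembles. Their algorithm, TRA, requests a counterfactual for the center of a box, cuts the box along the thresholds that the reply reveals, and recurses. They compare its number of queries with that of an attacker who already knows the model. With $s_j$ split levels on feature $j$ and $n=\sum_{j=1}^m s_j$, they obtain the competitive ratio
\begin{equation}\label{eq:tra}
\frac{2\prod_{j=1}^m(s_j+1)-1}{n+1},
\end{equation}
which has order $n^{m-1}$ when the levels are evenly spread. They also state that no divide-and-conquer (D\&C) attack improves on~\eqref{eq:tra}, wherever it places its queries~\citep[Section~3.2]{khouna}. On this account, no tuning of TRA helps in the worst case.

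We determine how much such tuning can achieve. Our contributions are the following:
\begin{itemize}
\item We give a deterministic D\&C attack, \emph{Steered TRA} (STRA), that extracts any tree with $L$ leaves in $\tilde O(m^3L^2)$ queries. Like TRA, it cuts the queried box after every counterfactual. It needs no bound on $L$ or on the precision of the thresholds.
\item We prove that STRA has ratio $\tilde O(n^{\lfloor m/2\rfloor})$ relative to the number of leaves, and we build an adversary that forces $\Omega(n^{\lfloor m/2\rfloor})$ on every D\&C attack.
\item Relative to the smallest cover by single-label boxes, we place the optimal exponent between $m-\lceil\sqrt m\rceil$ and $m-\lfloor\sqrt m\rfloor$. For $m=2$ and $m=3$ it equals $1$.
\item We show by a new construction that the order $n^{m-1}$ does hold if the oracle may return arbitrarily distant local optima and cuts are made in feature order.
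\end{itemize}

\section{Divide-and-Conquer Attacks, Space Partitions and Competitive Analysis}

A binary space partition is an \emph{auto-partition} when each cut extends a piece of the scene being partitioned~\citep{py90}. A D\&C attack builds an auto-partition of a decision boundary that it cannot see.

\textbf{The price of a query.} An ordinary query learner can discard a useless answer. A D\&C attacker must cut along it, and this may duplicate all the remaining work in the queried box. The difficulty is to keep these duplications from compounding.

\textbf{The role of memory.} The lower-bound argument of~\citep{khouna} places a useless level next to the first query and then applies induction separately to the two sides of the cut. However, the two sides share their remaining levels. Once these have been revealed on one side, the adversary cannot move them on the other. An attacker who queries next to a known boundary gets that boundary back as the nearest counterfactual, and so chooses the cut.

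\textbf{The offline cost.} The omniscient attacker in the proofs of~\citep{khouna} queries each leaf and observes that it contains no counterfactual. Its cost is the number of leaves. An omniscient attacker can sometimes do much better by querying overlapping boxes. We study both costs.

\section{Method}

\subsection{Problem Statement}

Features are continuous, $\X=(0,1]^m$, and $\Y$ is a fixed finite set of at least two labels. Distances are measured in an $\ell_p$ norm with $1\le p<\infty$. A \emph{box} is a product of intervals $(a_j,b_j]$. A \emph{model} is a function $f:\X\to\Y$ computed by a finite tree with tests $x_i\le t$, which includes tree ensembles.

A \emph{level} is a pair $(i,t)$ such that $f$ changes somewhere across the hyperplane $x_i=t$. The $n=\sum_j s_j$ levels divide $\X$ into $N=\prod_j(s_j+1)$ \emph{cells}, on which $f$ is constant. We index the cells by integer vectors.

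\begin{definition}\label{def:oracle}
A query consists of a box $\E$ and a point $x\in\E$. The reply contains $f(x)$, together with $\bot$ if $f$ is constant on $\E$. Otherwise the oracle selects a cell $G$, clipped to $\E$, whose label differs from $f(x)$. It returns the point $x'$ of the closure of $G$ nearest to $x$, and the set $I=\{i:x_i\notin G_i\}$ of changed features. We say that it \emph{returns the levels} $(i,x'_i)$, $i\in I$.

The reply is \emph{locally optimal} if every cell reached from $G$ by stepping back across one or more of these levels has label $f(x)$. It is \emph{$\alpha$-optimal} if, in addition,
\[
\|x-x'\|\le\alpha\inf\{\|x-z\|: z\in\E,\ f(z)\neq f(x)\}.
\]
\end{definition}

This is the oracle of~\citep{khouna}, with the infinitesimal step across a threshold made explicit. A nearest counterfactual that changes no feature needlessly is $1$-optimal. Such counterfactuals are used in the lower-bound argument of~\citep{khouna} and, through OCEAN~\citep{ocean}, in its main experiments. Refining the grid by hyperplanes across which $f$ does not change leaves the set of valid replies unchanged.

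\begin{definition}
A \emph{D\&C attack} maintains a set of pending boxes, initially $\{\X\}$. At each step it queries a pending box $\E$ and a point $x\in\E$ of its choice. On the reply $\bot$, the box is \emph{closed} with label $f(x)$. Otherwise it is replaced by the $|I|+1$ boxes of the \textsc{split} procedure of~\citep{khouna}: for each $i\in I$ in turn, cut along $(i,x'_i)$, set aside the side facing $x$, and continue with the other side. The attack ends when no box is pending.
\end{definition}

Unless stated otherwise, our results hold for every order in which \textsc{split} treats $I$, and replies are $\alpha$-optimal for a known $\alpha\ge1$. No bound depends on $\alpha$.

\begin{definition}
Let $L=L(f)$ be the least number of leaves of a tree computing $f$. Let $K=K(f)\le L$ be the least number of monochromatic boxes that cover $\X$. Let $Q^f_{\mathcal A}$ be the largest number of queries that attack $\mathcal A$ makes on $f$, over all valid replies. The optimal ratios are
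\[
C_L^{(n,m)}=\inf_{\mathcal A}\sup_f\frac{Q^f_{\mathcal A}}{L(f)},\qquad
C_K^{(n,m)}=\inf_{\mathcal A}\sup_f\frac{Q^f_{\mathcal A}}{K(f)},
\]
where $\mathcal A$ ranges over deterministic D\&C attacks and $f$ over models with at most $n$ levels.
\end{definition}

\subsection{Steered Tree Reconstruction Attack algorithm}\label{sec:stra}

\textbf{Algorithm Overview.} STRA predicts the target, computes the best auto-partition of the prediction, and places its queries so as to obtain those cuts. An unexpected reply interrupts the plan and improves the prediction.

The \emph{known grid} is formed by the levels returned so far and the boundary of $\X$. A \emph{corner} is a pair $u=(t,\sigma)$, where $t$ is a vertex of the known grid, $\sigma\in\{-1,1\}^m$, and $t+\varepsilon\sigma\in\X$ for small $\varepsilon>0$. The label $f(u)$ and the membership of $u$ in a set are those of $t+\varepsilon\sigma$ for all small $\varepsilon$. Two corners \emph{face each other across} $(i,t_i)$ if they differ only in $\sigma_i$.

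A \emph{predictor} $h$ assigns a label to every corner. We use a plurality vote over small covers, described in Lemma~\ref{lem:predictor}. A \emph{wall} is a facing pair to which $h$ gives different labels.

A \emph{plan} for a box $B$ of the known grid is a tree defined recursively. If $B$ contains no wall, the plan is a single leaf. Otherwise it cuts $B$ along the level of some wall contained in $B$, and continues with a plan for each side. Let $p_h(B)$ be the least number of leaves of a plan for $B$.

Let $g$ be the least distance between two parallel hyperplanes of the known grid, and put $\eta=g/(\alpha m+2)$. For a corner $u=(t,\sigma)$, let $x(u)=t+\eta\sigma$. Let $x(u,i)$ be the same point with its $i$-th coordinate replaced by $t_i+\sigma_i\eta/(2\alpha)$.

\begin{algorithm}[ht]
\caption{Steered TRA. Every query is followed by the mandatory closing or \textsc{split}.}
\begin{algorithmic}[1]
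\WHILE{some box $\E$ is pending}
\STATE Start a \emph{round}: fix $h$ and $\eta$, and compute a plan for $\E$ with $p_h(\E)$ leaves.
\FOR{each node $B$ of the plan, depth first, visiting the child with fewer leaves first}
\IF{$B$ is cut along a wall $(u,\bar u)$ across $(i,t_i)$}
\STATE Query $x(u,i)$ in $B$. Expect the single level $(i,t_i)$.
\ELSE
\STATE Query $x(u)$ for a corner $u$ in $B$. Expect $\bot$, with a label equal to $h$ on all corners in $B$.
\ENDIF
\IF{the reply is a \emph{surprise}, that is, not the expected one}
\STATE Find a new level or an error of $h$ inside $B$ (Lemma~\ref{lem:surprise}), record it, and end the round.
\ENDIF
\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\textbf{Illustrative Example.} Take $m=3$ and a single-branch tree as in~\citep{khouna}, which tests $s$ levels of feature $3$, then $s$ of feature $2$, then $s$ of feature $1$. Formula~\eqref{eq:tra} counts $2(s+1)^3-1$ queries. Grant the adversary its $s$ useless cuts along feature $1$, and let the first of the resulting strips be resolved in the worst way, with fewer than $2(s+1)^2$ queries. All levels are now known. In every other strip, the attacker queries next to the boundaries in the order of the tree and needs $4s+1$ queries. The total is $O(s^2)$.

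In general the strips need not resemble each other, and the adversary can keep defeating the plan. The next proposition bounds the damage. Put $\lambda=\log_2(K|\Y|)$.

\begin{proposition}\label{prop:partition}
For every run of STRA there is a partition $\PP$ of $\X$ into $O(m^3K\lambda^2)$ boxes, each a union of cells, such that the number of queries is at most $2\sum_{P\in\PP}L(f|_P)$.
\end{proposition}

Since $L(f|_P)\le L$, this gives a polynomial bound in every dimension.

\begin{corollary}\label{cor:quadratic}
STRA extracts $f$ exactly with $O(m^3KL\lambda^2)=\tilde O(m^3L^2)$ queries.
\end{corollary}

\textbf{Query Selection Analysis.} A box of $\PP$ can meet many leaves, but on a grid with few levels this cannot happen for all boxes at once. Counting the intersections gives the following ratios.

\begin{proposition}\label{prop:upper}
Let $f$ have at most $n$ levels, where $n\ge m\ge2$. The number of queries of STRA is at most
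\begin{enumerate}
\item[(a)] $2^{O(m)}(n/m)^{\lfloor m/2\rfloor}\log^2 n\cdot L$;
\item[(b)] $O(n^{m-\lfloor\sqrt m\rfloor}\log^3n)\cdot K$ for fixed $m$;
\item[(c)] $O(n\log^2n)\cdot K$ for $m=3$.
\end{enumerate}
\end{proposition}

An offline attacker who trusts global optimality also learns that a ball around each query contains no counterfactual. Even against this attacker, \eqref{eq:tra} is not the limit.

\begin{proposition}\label{prop:balls}
Fix $m\ge4$, the Euclidean norm and $\alpha=1$. STRA with a different predictor makes $O(n^{m-2}\log^2n)\cdot q$ queries, where $q$ is the least number of queries and valid replies that determine $f$ among all models.
\end{proposition}

The proofs of these propositions are in Appendix~\ref{app:proofs}.

\section{Worst-Case Instances}

We now give three constructions, each with two labels, that limit every D\&C attack. They are also proved in Appendix~\ref{app:proofs}.

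\textbf{Result 1. Small defects defeat any steering rule.} The adversary answers according to a chessboard on one half of the features, but commits to it only near the queries. Everywhere else, the target turns out to be a chessboard on the other half.

\begin{proposition}\label{prop:adversary}
Let $1\le k\le m/2$ and $s\ge24$. For every deterministic D\&C attack there is a model with at most $2k(s-1)$ levels and $L\le(17s)^k$ on which the attack makes at least $s^{2k}/2$ queries, all replies being $1$-optimal.
\end{proposition}

The case $k=1$ shows that the exponent $2$ in Corollary~\ref{cor:quadratic} is optimal for every $m\ge2$. The adversary is adaptive, like that of~\citep{khouna}, and may announce its grid in advance.

\textbf{Result 2. Overlapping boxes can be far fewer than disjoint ones.}

\begin{proposition}\label{prop:cover}
Fix $m$ and let $s$ be even. There is a model with at most $m(s-1)$ levels and $K=O(s^{\lceil\sqrt m\rceil})$ on which every D\&C attack makes at least $(s/4)^m$ queries.
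\end{proposition}

Together with Proposition~\ref{prop:upper}, these two results give our main theorem.

\begin{theorem}\label{thm:main}
For all $n\ge m\ge2$,
\[
2^{-O(m)}\Big(\frac nm\Big)^{\lfloor m/2\rfloor}\le C_L^{(n,m)}\le 2^{O(m)}\Big(\frac nm\Big)^{\lfloor m/2\rfloor}\log^2n .
\]
For fixed $m\ge2$,
\[
\Omega\big(n^{m-\lceil\sqrt m\rceil}\big)\le C_K^{(n,m)}\le O\big(n^{m-\lfloor\sqrt m\rfloor}\log^3n\big),
\]
and $C_K^{(n,m)}=\tilde\Theta(n)$ for $m\in\{2,3\}$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Exponent of $n$ in the competitive ratio.}
\begin{tabular}{lccccc}
\toprule
Number of features $m$ & 2 & 3 & 4 & 9 & 16\\
\midrule
TRA, and the D\&C limit stated in~\citep{khouna} & 1 & 2 & 3 & 8 & 15\\
Best D\&C attack, relative to $K$ & 1 & 1 & 2 & 6 & 12\\
Best D\&C attack, relative to $L$ & 1 & 1 & 2 & 4 & 8\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Result 3. Steering requires a distance guarantee.} Any finite $\alpha$ suffices for Theorem~\ref{thm:main}, but the assumption cannot be dropped.

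\begin{proposition}\label{prop:local}
Fix $m\ge2$ and suppose that \textsc{split} treats features in increasing order. For each $s\ge4$ there are a model with $O(s)$ levels and $L=O(s)$, and a locally optimal oracle, such that every D\&C attack makes at least $s^m/3^{m-1}$ queries. This holds even if the attacker knows the model.
\end{proposition}

\section{Related Works}

The oracle, the class of D\&C attacks and the competitive viewpoint are due to Khouna et al.~\citep{khouna}; see also the survey~\citep{survey}. We know of no earlier improvement of~\eqref{eq:tra} within this class. Tram\`er et al.~\citep{tramer} extract trees from leaf identifiers. Other counterfactual attacks fit surrogate models~\citep{aivodji,wang,dissanayake} or recover linear classifiers~\citep{otto}.

In exact learning, decision trees can be learned in polynomial time from membership and equivalence queries~\citep{bshouty,beimel}. Query bounds are also known for contrastive examples~\citep{mansouri} and for labeling a point set partitioned by boxes~\citep{black}. In these models a query does not restrict the later ones. That restriction is the source of our lower bounds and the main obstacle to our upper bounds.

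We borrow several tools. The predictor is the halving algorithm~\citep{littlestone}, and the idea of trying to verify a majority vote with queries appears in~\citep{hegedus,hellerstein}. Plans resemble the minimal equivalent trees of Vidal and Schiffer~\citep{bornagain}. Free cuts come from Paterson and Yao~\citep{py90}, and subdividing until every box constrains few coordinates goes back to Overmars and Yap~\citep{overmars}. We use the certificate argument of Blum and Impagliazzo~\citep{blum} and the parity argument of Rivest and Vuillemin~\citep{rivest}. Gaps between covers and trees on the Boolean cube were established by Jukna et al.~\citep{jukna}.

\section{Conclusions and Discussion}

With nearest counterfactuals, choosing the query points and the exploration order lowers the exponent of TRA's ratio from $m-1$ to $\lfloor m/2\rfloor$ relative to the number of leaves, and no further. An exponential worst case for TRA is therefore not evidence that a tree is hard to extract, even by attacks of the same form.

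Our results concern query counts with continuous features, and the halving predictor takes exponential time. If the thresholds are known to be multiples of $2^{-b}$, it can be replaced by one copy of Winnow~\citep{littlestone} per label. Each label is a union of at most $K$ of the at most $2^{2mb}$ boxes of that grid, so there are $O(mbK)$ errors in total. Boxes that contain the same corners share their weight, as in~\citep{maass}, and optimal plans are found by dynamic programming over the boxes of the known grid. For fixed $m$, this variant runs in time polynomial in $n$ and $b$, with one factor $\lambda$ replaced by $b$.

We leave open the logarithmic gaps, the exact exponent of $C_K^{(n,m)}$ for non-square $m\ge5$, and the power of randomized D\&C attacks against a model fixed in advance.

\appendix
\section{Proofs}\label{app:proofs}

A level is \emph{active} in a box $R$ if $f|_R$ changes across it.

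\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Some smallest tree for $f|_R$ tests only levels that are active in $R$.
\item[(b)] Some smallest cover consists of unions of cells, and $s_j+1\le K$ for all $j$. Hence $n<mK$ and $\log_2N\le m\lambda$.
\item[(c)] A D\&C attack terminates. If it closes $z$ boxes with $Q$ queries, then $L\le z\le Q<2z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\pi$ round each coordinate up to the next active level or to the upper end of $R$. Then $f=f\circ\pi$ on $R$. A test $\pi(x)_i\le t$ is constant on $R$ or is equivalent to a test at an active level. Apply this to every test of a smallest tree.

(b) Replace each box by the union of the cells it meets, which is a monochromatic box. If $f$ changes across $(j,t)$ at some point, a cover box containing that point has upper endpoint $t$ in feature $j$. Some box also has upper endpoint $1$. So there are $s_j+1$ distinct upper endpoints.

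(c) Each query closes a union of cells or splits it into at least two such boxes. The closed boxes are the leaves of a tree computing $f$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:partition}}

To \emph{record an error} is to store a corner $u$ with $h(u)\ne f(u)$, together with $f(u)$.

\begin{lemma}\label{lem:predictor}
There is a predictor for which $O(mK\lambda)$ errors are recorded in any run.
\end{lemma}

\begin{proof}
A \emph{description of size $\kappa$} has two parts. The first is a list of $\kappa$ labeled boxes with endpoints in $\{0,\dots,\kappa\}$. The second is a sequence of $m\kappa$ integers in $\{0,\dots,\kappa\}$, whose $r$-th term is called the rank of the $r$-th level to be discovered. The coordinates $0$ and $1$ have ranks $0$ and $\kappa$.

A description gives a corner $(t,\sigma)$ the label of the first box containing $\operatorname{rank}(t)+\sigma/2$. It gives a default label if there is no such box, or if some coordinate of $t$ has no rank. This label does not change when more levels are discovered. There are at most $(\kappa+1)^{3m\kappa}|\Y|^\kappa$ descriptions of size $\kappa$.

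Let $\kappa$ be the least power of two for which some description agrees with all stored examples, and let $h$ be the plurality vote of those descriptions. Each recorded error removes at least half of them. Thus $O(\kappa(m\log(\kappa+1)+\log|\Y|))$ errors are recorded at size $\kappa$.

Suppose that $\kappa\ge K$. Give each level discovered in the run its true rank among the levels of its feature, and express a smallest cover in true ranks, repeating boxes if necessary. By Lemma~\ref{lem:basic}(b) this is a description of size $\kappa$. It labels every corner correctly, so it is never removed. Hence $\kappa<2K$ throughout, and summing over the powers of two gives the bound.
\end{proof}

\begin{lemma}\label{lem:surprise}
After a surprise at a node $B$, at most $2m+2$ further D\&C queries inside $B$ yield a new level or an error of $h$.
\end{lemma}

\begin{proof}
We stop as soon as a new level is returned, so assume that all returned levels are known. For a corner $u=(t,\sigma)$ put
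\[
U(u)=\{z:\ 0<\sigma_j(z_j-t_j)\le\eta\text{ for all }j\}.
\]
This set lies in one cell of the known grid, and so in one pending or closed box.

\emph{Reading a corner.} Query $x=x(u)$ repeatedly, each time in the pending box that contains it. Stop when that box is closed or a reply has $\|x'-x\|>\alpha m\eta$. In either case $f$ is constant on $U(u)$, because all points of $U(u)$ are within $m\eta$ of $x$. We then know $f(u)=f(x)$.

In any other reply, $|x'_i-t_i|\le(\alpha m+1)\eta<g$ for all $i\in I$, so $x'_i=t_i$. The first cut of \textsc{split} makes one such $t_i$ an endpoint of the box containing $x$, and that level cannot be returned there again. This happens at most once per feature. Reading therefore takes at most $m+1$ queries.

There are three kinds of surprise.

\emph{The reply is $\bot$.} We know $f$ on $B$. At an internal node, $h$ is not constant on the corners in $B$. At a leaf, $h$ disagrees with $f$ by the definition of a surprise. Either way we have an error.

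\emph{An unexpected counterfactual at an internal node.} Let $(u,\bar u)$ be the wall, across $(i,t_i)$, and let $x=x(u,i)\in U(u)$. Read both corners, which shows that $f$ is constant on $U(u)$ and on $U(\bar u)$. Suppose that $f(u)\neq f(\bar u)$. The distance from $x$ to $U(\bar u)\subseteq B$ is $\eta/(2\alpha)$, so the surprising reply had $\|x'-x\|\le\eta/2$. The only known level within $\eta/2$ of $x$ is $(i,t_i)$. The reply was then the expected one, a contradiction. Hence $f(u)=f(\bar u)$, and $h$ errs on one of the two corners.

\emph{A counterfactual at a leaf.} Let $x=x(u)$ with $u=(t,\sigma)$, and let $G,x',I$ be as in Definition~\ref{def:oracle}. Define a corner $v=(t',\sigma')$ that agrees with $u$ outside $I$. For $j\in I$, let $t'_j=x'_j$ and let $\sigma'_j$ point into $G$. For small $\varepsilon>0$, the point $z=x'+\varepsilon\sum_{j\in I}\sigma'_je_j$ lies in $G\cap U(v)$.

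Pick $i\in I$ and let $\bar v$ face $v$ across $(i,x'_i)$. The mirror image $\bar z$ of $z$ in this level lies in $B\cap U(\bar v)$. By local optimality, $f(\bar z)=f(x)\neq f(z)$. Reading $v$ and $\bar v$ therefore gives two different labels. Since $B$ contains no wall, $h(v)=h(\bar v)$, and we have an error.
\end{proof}

\begin{lemma}\label{lem:account}
For any predictor, a run with $S$ surprises admits a partition $\PP$ of $\X$ into at most $1+O(Sm(m+\log N))$ boxes, each a union of cells, such that at most $\sum_{P\in\PP}L(f|_P)$ boxes are closed.
\end{lemma}

\begin{proof}
Fix a round, with its predictor $h$ and its known grid. Call a box $R$ of that grid \emph{verified} if it is covered by leaves of the plan that were closed without surprise. We first show that
\begin{equation}\label{eq:verified}
p_h(R)\le L(f|_R)\quad\text{for every verified box }R.
\end{equation}
On such a box, $f$ is constant on each cell of the known grid and agrees with $h$ on each corner. So a level carries a wall in $R$ exactly when it is active in $R$. If $f|_R$ is constant, both sides of~\eqref{eq:verified} equal $1$. Otherwise, by Lemma~\ref{lem:basic}(a), a plan may start with the root cut of a smallest tree. The two sides are verified, and induction gives~\eqref{eq:verified}.

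A round without surprise closes $p_h(\E)\le L(f|_\E)$ boxes. We put $\E$ in $\PP$.

Consider now a round with a surprise at $B$, and let $\E=B_0\supset B_1\supset\dots\supset B_d=B$ be the path to $B$ in the plan. At each step, the sibling of $B_\ell$ is either untouched or completely closed. Subtrees of an optimal plan are optimal, and the smaller child is visited first. So an untouched sibling implies $p_h(B_\ell)\le p_h(B_{\ell-1})/2$. As $p_h(\E)\le N$, there are at most $\log_2N$ untouched siblings. They divide the remaining steps into at most $1+\log_2N$ consecutive stretches.

Take one stretch, from $B_a$ to $B_b$. Its siblings partition $B_a\setminus B_b$ and contain exactly $p_h(B_a)-p_h(B_b)$ closed boxes. Each step moves one of the $2m$ endpoints of the current box. For each endpoint, keep only the last step that moves it, and apply the kept cuts to $B_a$ in their original order.

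Before each kept cut, the current box contains the box to which that cut was originally applied. It therefore contains the wall that justified the cut, so the cut is allowed in a plan. The kept cuts leave $B_b$ and at most $2m$ boxes $R_1,\dots,R_c$ that partition $B_a\setminus B_b$. These boxes are verified. Hence
\[
p_h(B_a)-p_h(B_b)\le\sum_{r=1}^c p_h(R_r)\le\sum_{r=1}^c L(f|_{R_r}).
\]
We put $R_1,\dots,R_c$ in $\PP$.

By Lemma~\ref{lem:surprise}, the round makes at most $2m+3$ queries inside $B$. They divide $B$ into at most $1+m(2m+3)$ pieces. We put the closed pieces in $\PP$, each with $L(f|_P)=1$.

A round with a surprise thus adds $O(m(m+\log N))$ boxes to $\PP$ and leaves $O(m^2+\log N)$ new boxes pending. Every round other than the first starts from one of these pending boxes, which bounds the number of rounds without surprise. In each round, the boxes added to $\PP$ partition the region closed in that round. The lemma follows.
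\end{proof}

By Lemmas~\ref{lem:basic}(b), \ref{lem:predictor} and~\ref{lem:surprise}, $S\le n+O(mK\lambda)=O(mK\lambda)$ and $\log_2N\le m\lambda$. Lemmas~\ref{lem:account} and~\ref{lem:basic}(c) now prove Proposition~\ref{prop:partition}. \qed

\subsection{Proofs of Propositions~\ref{prop:upper} and~\ref{prop:balls}}

Restricting a tree for $f$ to a box $P$ gives a tree for $f|_P$. So, for any tree computing $f$, the sum $\sum_{P\in\PP}L(f|_P)$ is at most the number of intersecting pairs formed by a box of $\PP$ and a leaf.

\begin{proof}[Proof of Proposition~\ref{prop:upper}(a)]
Take a smallest tree whose leaves are unions of cells, and put $k=\lfloor m/2\rfloor$. For an intersecting pair $(P,\Lambda)$, let $z$ be the lowest cell of $P\cap\Lambda$. This cell determines the pair. Each coordinate of $z$ is the lowest index of $P$ or of $\Lambda$ in that feature. Charge $z$ to one of the two boxes that supplies at least $m-k$ coordinates. By Maclaurin's inequality, each box is charged at most
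\[
\sum_{|J|=k}\ \prod_{j\in J}(s_j+1)\le\binom mk\Big(1+\frac nm\Big)^k
\]
times. There are $L+|\PP|=O(m^3\lambda^2L)$ boxes, and $\lambda=O(m\log n)$ because $K\le N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}(b)]
Put $c=\lfloor\sqrt m\rfloor$ and $w=c-1$. Refine the grid so that its cells are indexed by $\{1,\dots,s\}^m$, where $s\le2(n+1)$ is a power of two. Let $\mathcal B$ consist of $\PP$ and a smallest cover by unions of cells. Then $|\mathcal B|=O(K\log^2n)$.

A box $B$ \emph{constrains} feature $j$ in a dyadic cube $D$ of indices if $B$ meets $D$ and $D_j\not\subseteq B_j$. In that case $D_j$ contains the lowest or the highest index of $B_j$. Call $D$ \emph{simple} if each box of $\mathcal B$ constrains at most $w$ features in $D$. Unit cubes are simple, and at most $|\mathcal B|\binom mc2^c(s/r)^{m-c}$ cubes of side $r$ are not. Starting from $\X$, split each cube that is not simple into $2^m$ subcubes. This leaves $O(|\mathcal B|(s/r)^{m-c})$ simple cubes of each side $r$.

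Inside a simple cube, we evaluate $f$ by reading the indices of some features. Call a cover box \emph{alive} if it meets the part of the cube consistent with the indices read so far. Order the labels. While the alive boxes carry at least two labels, choose one with the smallest label and read all features that it constrains.

Any alive box with a larger label is disjoint from the chosen box. Their intervals are then disjoint in some feature. Both boxes constrain this feature, and it was unread before this step. If step $w+1$ occurred, a box with a larger label at that step would have had a larger label at all earlier steps, since the alive set only shrinks. It would constrain $w+1$ distinct features, which is impossible. So at most $w^2$ features are read, and $f$ has a tree with at most $r^{w^2}$ leaves on the cube.

A box of $\PP$ that meets a simple cube contains at least $r^{m-w}$ of its $r^m$ cells. Hence at most $r^w$ such boxes meet it. The cube contributes at most $r^{w^2+w}=r^{c^2-c}\le r^{m-c}$ intersecting pairs. Summing over the cubes and the $O(\log n)$ side lengths gives $O(|\mathcal B|s^{m-c}\log n)$.
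\end{proof}

A \emph{bend} is a $2\times2$ square of cells, in two features, on which $f$ depends on both features. It lies on the two levels that separate its cells. Some cell of a bend differs from both of its neighbors in the square. Otherwise the equal adjacent pairs would cover the square, so they would include two opposite sides, and $f$ would depend on at most one feature. Let $\rho(B)$ count the bends contained in $B$.

\begin{lemma}\label{lem:bends}
If a box $P$ is a union of cells, then $L(f|_P)\le n+1+5m\lceil\log_2(n+1)\rceil\,\rho(P)$.
\end{lemma}

\begin{proof}
Call a level \emph{free} in a box if it is active and carries no bend there. A pair of different labels across a free level repeats at each adjacent pair, and hence along the whole level. So the two layers of cells beside it are monochromatic, with different labels. In particular, all free levels of a box are parallel.

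Cut $P$ along all its free levels, using at most $n$ cuts. The resulting slabs have no free level: a parallel one would have been free before, and a transversal one would cross a monochromatic layer. Halve each non-constant slab $B$ along a side with the most cells, and repeat the procedure on both halves.

Every active level of $B$ carries a bend, so $B$ has at most $2\rho(B)$ active levels, and $\rho(B)\ge1$. Halving $B$ and making the free cuts in its halves thus takes at most $1+4\rho(B)\le5\rho(B)$ cuts. Slabs at the same depth are disjoint, and at most $m\lceil\log_2(n+1)\rceil$ halvings are nested.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}(c)]
In each bend, take a cell that differs from both of its neighbors. A cover box containing it ends at both levels of the bend. For $m=3$, a box does so for at most $12(n+1)$ bends. Hence $\rho(\X)=O(Kn)$, and Lemma~\ref{lem:bends} gives
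\[
\sum_{P\in\PP}L(f|_P)=O(n|\PP|+Kn\log n)=O(Kn\log^2n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balls}]
Each of the $q$ replies shows that $f$ is constant on a \emph{region}: the interior of the queried box, intersected with the open ball of radius $\|x-x'\|$ about $x$. For $\bot$, take a very large ball. The closures of the regions cover $\X$. Otherwise we could relabel a small box away from these closures and from all points $x,x'$, and every reply would remain valid. In particular, each point of $\X$ that avoids the boundaries of the boxes and balls lies in a region.

The four cells of a bend share a face of dimension $m-2\ge1$. Choose a point $y$ in its relative interior that lies on none of the $q$ spheres. Take a cell of the bend that differs from both of its neighbors. Some region contains points of this cell arbitrarily close to $y$. Its open ball contains $y$, so its box must end at both levels of the bend. Therefore $\rho(\X)\le4\binom m2q(n+1)^{m-2}$.

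The ray $t+\varepsilon\sigma$ avoids all the boundaries for small $\varepsilon>0$, so every corner lies in a region. There are at most $(2n+2)^m$ corners. Boxes and balls have VC dimension $O(m)$, so by the Sauer--Shelah lemma their intersections cut out $n^{O(1)}$ sets of corners, for fixed $m$.

Now let a description of size $\kappa$ be a list of $\kappa$ such sets, each with a label. Run the predictor of Lemma~\ref{lem:predictor} on these descriptions, and restart it whenever the known grid changes. It records $O(q\log n)$ errors between restarts, so $S=O(nq\log n)$. By Lemmas~\ref{lem:account} and~\ref{lem:bends}, the number of queries is $O(qn^2\log^2n+qn^{m-2}\log n)$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:adversary}]
Divide each of the first $2k$ features into $s$ equal intervals and ignore the other features. Index the cells by $(a,b)\in\{1,\dots,s\}^k\times\{1,\dots,s\}^k$. A \emph{column} is the set of cells with a given $a$. The adversary marks cells during the attack, and the final model is
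\[
f(a,b)=\begin{cases}a_1+\dots+a_k\bmod2&\text{if $(a,b)$ is marked,}\\ b_1+\dots+b_k\bmod 2&\text{otherwise.}\end{cases}
\]

Suppose that the queried box $\E$ meets several columns. Among the faces of the column of $x$ that are interior to $\E$, take one nearest to $x$, at distance $\delta\le1/s$. The adversary marks the cell adjacent to that of $x$ across this face. It also marks the cells in the column of $x$ whose indices differ from those of $x$ by at most $1$ in every feature. It returns the projection of $x$ onto the face.

This reply is $1$-optimal for the final model. The adjacent cell has the opposite label, and all points of $\E$ at distance less than $\delta$ from $x$ lie in marked cells of the column of $x$. The reply cuts one of the first $k$ features. By induction, a pending box that meets several columns is a union of whole columns, so all new marks lie in $\E$.

Once a box lies in a single column, it receives no further marks. The adversary then knows $f$ on it and answers with nearest counterfactuals.

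Fewer than $s^k$ queries meet several columns, and each marks at most $3^k+1\le4^k$ cells. So there are $D\le(4s)^k$ marked cells. A tree for $f$ first determines $b$ and then isolates each marked cell with at most $4k$ cuts. Hence $L\le s^k+4kD\le(17s)^k$.

Every closed box lies in one column. An unmarked cell with no marked neighbor in its column differs from all its neighbors there, so it is a closed box by itself. The number of such cells is at least
\[
s^{2k}-(2k+1)D\ge s^{2k}-(12s)^k\ge s^{2k}/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Put $c=\lceil\sqrt m\rceil$. Partition the features into at most $c$ nonempty groups of size at most $c$, and divide each feature into $s$ intervals. Let $f=1$ exactly when all indices of some group are odd.

The label $1$ is covered by at most $cs^c$ boxes, each fixing odd indices for one group. The label $0$ is covered by at most $(cs)^c$ boxes, each fixing one even index in every group. Thus $K=O(s^c)$.

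Divide the grid into $(s/2)^m$ blocks of side $2$. Each block contains $\prod_J(2^{|J|}-1)$ cells of label $0$, where $J$ ranges over the groups. This number is odd. The closed boxes are disjoint and monochromatic, and a box that meets a block does so in a number of cells that is a power of two. So some closed box meets the block in exactly one cell. That box has a vertex at the center of the block. As a box has $2^m$ vertices, at least $(s/4)^m$ boxes are closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Proposition~\ref{prop:upper}. For the lower bound on $C_L^{(n,m)}$, take $k=\lfloor m/2\rfloor$ and $s=\lfloor n/m\rfloor+1$. If $s\ge24$, Proposition~\ref{prop:adversary} gives a ratio of at least $\frac12(s/17)^k$. Otherwise the bound follows from $C_L^{(n,m)}\ge1$. For $C_K^{(n,m)}$, apply Proposition~\ref{prop:cover} with the largest even $s\le n/m+1$. For $m\in\{2,3\}$, use $C_K^{(n,m)}\ge C_L^{(n,m)}$.
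\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Divide each feature $j<m$ into $s$ intervals, and let $\chi_j$ be the parity of the index in feature $j$. Along feature $m$, stack $m$ blocks of layers from bottom to top. For $j<m$, block $j$ has six layers, with labels
\[
0,\ \chi_j,\ 0,\ 1,\ \chi_j,\ 1.
\]
Block $m$ has $s$ constant layers with labels $0,1,0,\dots$ This model has $O(s)$ levels and $L\le(m-1)(2s+4)+s$.

For $j<m$, call a box \emph{$j$-wide} if it spans at most three intervals in each feature below $j$, at least four in feature $j$, and all layers of blocks $j,\dots,m$. Call it \emph{narrow} if it spans at most three intervals in every feature below $m$ and all layers of block $m$. The box $\X$ is $1$-wide.

Consider a query $x$ in a $j$-wide box. In feature $j$, the box has at least two intervals on one side of the interval of $x$. Of the two outermost intervals on that side, the oracle takes the one with $\chi_j\neq f(x)$. If $x$ lies in a $\chi_j$ layer, the oracle keeps that layer. Otherwise it moves to the $\chi_j$ layer whose two neighboring layers have label $f(x)$. It changes no other feature. Stepping back in feature $j$, in feature $m$ when it was changed, or in both gives the label $f(x)$. So the reply is locally optimal. On all other boxes the oracle returns a nearest counterfactual.

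The first cut of \textsc{split} is along feature $j$. The piece containing $x$ keeps all its layers. The other piece spans at most two intervals in feature $j$, and may be cut once more inside block $j$. Every resulting piece that meets block $m$ is therefore narrow or $j'$-wide for some $j'\ge j$.

Wide boxes are never closed, so the attack must cover block $m$ with disjoint narrow boxes. There are at least $(s/3)^{m-1}$ of them. Each spans $s$ alternating layers and hence contains at least $s$ closed boxes.
\end{proof}

\end{document}
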